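\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CI}{\mathbb{C}_{\mathrm I}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fD}{\mathbf{D}}
\newcommand{\fG}{\mathbf{G}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fS}{\mathbf{S}}
\newcommand{\fU}{\mathbf{U}}
\newcommand{\fV}{\mathbf{V}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\row}{row}
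\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deterministic Identification in Quasi-Static MIMO Gaussian Channels:
Exact Capacity under Fading-Averaged Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification over real, peak-limited multiple-input
multiple-output (MIMO) Gaussian channels, with codebook size $2^{(n\log n)R}$.
For a known channel matrix of rank $r$, Salariseddigh and Deppe placed the
capacity between $r/4$ and $r/2$. We determine the capacity when the matrix has
an arbitrary distribution, stays constant during the block and is unknown at both
ends, the errors being averaged over the matrix. It is half the least dimension of
a subspace that contains the row space of the matrix with positive probability.
This gives $r/2$ for a fixed matrix, but $N_T/2$ for Rayleigh fading with $N_T$
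transmit antennas, even with one receive antenna. We also find the capacity at
fixed error levels, apart from finitely many type II levels for each type I level.
For a known matrix of rank $r\ge1$ and every rate $R>0$, the least common value of
the two errors is shown to be $\frac12\exp(-\Theta(n^{1-2R/r}))$. This gives the
exact polynomial strong converse exponent, which is twice the one obtained from
the minimum distance.
\end{abstract}

\section{Introduction}

In identification \cite{AD89}, a receiver selects a message and decides whether
that message was sent. With a deterministic encoder and a Gaussian channel, the
number of messages grows as $2^{(n\log n)R}$ in the blocklength $n$
\cite{SPBD22,SPBD20}. The largest possible $R$ is the deterministic
identification (DI) capacity $\CI$.

For message transmission over a MIMO channel with $N_T$ transmit and $N_R$
receive antennas, the multiplexing gain is the rank $r\le\min\{N_T,N_R\}$ of the
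channel matrix $\fH$ \cite{Telatar}. Salariseddigh and Deppe \cite{SD26} asked
whether the rank also governs DI. For a fixed matrix known at both ends, and a
peak constraint on each antenna, their main theorem is
\begin{equation}\label{eq:SD}
 r/4\le \CI\le r/2 .
\end{equation}
In view of the scalar results reviewed below, the upper bound is the expected
answer, and we do not count the value $r/2$ as a contribution. We strengthen
\eqref{eq:SD} in two further directions.

First, we remove both assumptions on the matrix. We let $\fH$ have an arbitrary
law $\mu$, give its value to neither terminal, and average the errors over $\mu$.
Theorem~\ref{th:main} shows that
\begin{equation}\label{eq:ess}
 \CI(\mu)=\frac{r(\mu)}{2},\qquad
 r(\mu)\triangleq\min\big\{\dim\V:\ \Pr(\row\fH\subseteq\V)>0\big\},
\end{equation}
where $\V$ runs over the linear subspaces of $\R^{N_T}$. We call $r(\mu)$ the
\emph{essential rank}. It may exceed the rank of every realization of $\fH$, in
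which case no reduction to eigenmodes can attain \eqref{eq:ess}. The reason is
that each realization confuses many pairs of codewords, while each pair is
confused by few realizations. The fading thus acts like the random hash in an
equality protocol \cite{KN97}. The theorem also describes how the capacity jumps
as the tolerated errors increase.

Second, for a known matrix and errors at most $1/2$, Theorem~\ref{th:fixed} gives
the logarithm of the optimal code size within $O(n)$, uniformly from exponentially
small errors to errors very close to $1/2$. Near $1/2$, the minimum-distance
converse of \cite{SD26} turns out to be loose in its leading term. We replace it
by a packing argument for codewords shifted toward the centroids of their decoding
regions.

\subsection{Related Works}

For the scalar Gaussian channel, the rate $1/4$ is due to \cite{SPBD22,SPBD20} and
the converse $1/2$ to \cite{VDB24}. The galaxy codes of \cite{Galaxy} reach $3/8$.
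Colomer, Deppe, Boche and Winter \cite{CDBW26} proved that the capacity is $1/2$
and that a universal code attains it. They also matched the rate--reliability
converse of \cite{CDBW26r} to first order for small error exponents. The same
capacity was then found for other continuous-input channels \cite{CDBW26b} and,
through lattices, for Gaussian noise with memory \cite{HB26}. We take from
\cite{Galaxy,CDBW26} the idea of placing codewords on nested spheres and testing
the output along the radii. Our construction has to make this geometry survive
multiplication by an unknown, possibly singular, matrix.

Scalar slow fading with a receiver that knows the gain is studied in
\cite{SPBD20,VDB24}. Our error criterion is the averaged one of
\cite[Def.~5]{VDB24}, where efficiently encodable codes of rate $1/4$ are also
given. Block fading without channel knowledge is considered in \cite{Li22}. Our
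codes use concatenation \cite{Forney} and multilevel coding \cite{IH77}, and their
matrix alphabet obeys a singular-value condition of the kind used in space--time
coding \cite{TSC98,TV06}. To our knowledge, neither \eqref{eq:ess} nor the exact
strong converse exponent, even for the scalar channel, appears in earlier work.

\subsection{Notations}

We write $\log$ and $\ln$ for the binary and natural logarithms, and
$[\![M]\!]=\{1,\dots,M\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the
spectral norm is $\|\cdot\|_{\rm op}$. A matrix $\fD$ has row space $\row\fD$ and
singular values $\sigma_1(\fD)\ge\sigma_2(\fD)\ge\cdots$. All projections are
orthogonal. We use four standard facts.
\begin{itemize}
\item (Eckart--Young) $\sigma_{w+1}(\fD)=\min\{\|\fD-\fD'\|_{\rm op}:\rank\fD'\le w\}$.
\item (Weyl) $|\sigma_k(\fD)-\sigma_k(\fD')|\le\|\fD-\fD'\|_{\rm op}$.
\item (Volume bound) A ball of radius $\rho$ in $\R^d$ holds at most
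$(1+2\rho/\eta)^d$ points with mutual distances at least $\eta$.
\item The laws $\mathcal N(\fx,\sigma^2\fI)$ and $\mathcal N(\fx+\fv,\sigma^2\fI)$
have relative entropy $\|\fv\|^2/(2\sigma^2)$ nats, and total variation distance
at most $\min\{1,\|\fv\|/\sigma\}$.
\end{itemize}

\section{System Model}

Over a block of $n$ channel uses, the output is
\[
 \fY=\fH\fX+\fZ\in\R^{N_R\times n}.
\]
The entries of $\fX\in\R^{N_T\times n}$ lie in $[-A,A]$, where
$A=\sqrt{P_{\max}}>0$. The entries of $\fZ$ are independent
$\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The matrix
$\fH\in\R^{N_R\times N_T}$ is drawn once per block from a Borel probability
measure $\mu$, independently of $\fZ$. No density or moment assumption is made on
$\mu$, and none of these parameters depends on $n$. The known channel of
\cite{SD26} is the case in which $\mu$ is a point mass.

\section{Coding Scheme and Preliminaries}

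\begin{definition}[Identification Code]
An $(n,M,e_1,e_2)$-code consists of codewords $\fc_i\in[-A,A]^{N_T\times n}$ and
Borel sets $\mathbb D_i\subseteq\R^{N_R\times n}$, $i\in[\![M]\!]$, such that
\[
 \Pr(\fH\fc_i+\fZ\notin\mathbb D_i)\le e_1,\qquad
 \Pr(\fH\fc_j+\fZ\in\mathbb D_i)\le e_2\quad(j\ne i).
\]
These are the type I and type II errors. The probabilities are over $\fH$ and
$\fZ$. The supremum of the sizes $M$ of such codes is $M^*(n,e_1,e_2)$.
\end{definition}

\begin{definition}[Identification Capacity]
We set
\[
 \CI(\mu;e_1,e_2)\triangleq\liminf_{n\to\infty}\frac{\log M^*(n,e_1,e_2)}{n\log n},
 \qquad \CI(\mu)\triangleq\inf_{e_1,e_2>0}\CI(\mu;e_1,e_2).
\]
\end{definition}

A receiver may spend its type I budget by rejecting on unfavorable matrices. The
next definition measures what this can achieve.

\begin{definition}[Error Thresholds]
Put $\beta_0(e_1)=0$, and for $1\le k\le N_T+1$ let
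\[
 \beta_k(e_1)\triangleq\inf_{a}\ \sup_{\dim\V=k-1}
 \E\big[a(\fH)\,\ind\{\row\fH\subseteq\V\}\big].
\]
The infimum is over Borel functions $a$ with values in $[0,1]$ and
$\E[a(\fH)]\ge1-e_1$.
\end{definition}

Clearly $\beta_0(e_1)\le\beta_1(e_1)\le\dots\le\beta_{N_T+1}(e_1)=1-e_1$. Both of
our constructions use the following standard codes.

\begin{lemma}[High-Rate Binary Codes]\label{lem:bin}
Let $\kappa=10^{-4}$. For all sufficiently large $K$ and all
$\gamma\in[K^{-1/2},1/2]$, there is a binary code of length $K$ with at least
$(1-\gamma)K$ message bits and minimum distance at least $\kappa\gamma^3K$. It can
be constructed and encoded in time $K(\log K)^{O(1)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bin}.
\end{proof}

\section{Main Results}

\subsection{Capacity and Reliability}

\begin{theorem}\label{th:main}
For every law $\mu$, the identification capacity is $\CI(\mu)=r(\mu)/2$. More
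precisely, fix $e_1,e_2>0$ with $e_1+e_2<1$, and let $k\in\{0,\dots,N_T\}$ satisfy
$\beta_k(e_1)<e_2<\beta_{k+1}(e_1)$. Then
\begin{equation}\label{eq:main}
 \frac k2\,n\log n-O\big(n(\log n)^{3/4}\big)\le\log M^*(n,e_1,e_2)
 \le\frac k2\,n\log n+O(n).
\end{equation}
The same statements hold if the receiver knows $\fH$.
\end{theorem}
\begin{proof}
The upper bound, for a receiver that knows $\fH$, is proved in
Subsection~\ref{sec:conv1}. The lower bound, for a receiver that does not, is
proved in Subsections~\ref{sec:ach1} and~\ref{sec:err1}. To deduce the first
statement, take $k=r(\mu)$. Then $\beta_k(e_1)=0$. Some $k$-dimensional subspace
contains $\row\fH$ with probability $p_0>0$, so $\beta_{k+1}(e_1)\ge p_0-e_1$.
Hence \eqref{eq:main} applies whenever $e_1+e_2<p_0$.
\end{proof}

For each $e_1$, the theorem omits at most $N_T$ values of $e_2\in(0,1-e_1)$,
namely the thresholds.

\begin{corollary}[Three Channel Laws]\label{cor:laws}
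Let $e_1,e_2>0$ and $e_1+e_2<1$.
\begin{enumerate}
\item For a fixed matrix of rank $r$, $\CI(\mu;e_1,e_2)=r/2$.
\item If $\mu$ has a density, as in Rayleigh or Rician fading, then
$\CI(\mu;e_1,e_2)=N_T/2$ for every $N_R\ge1$.
\item If $\fH$ is uniform on $L\ge2$ pairwise linearly independent vectors in
$\R^{1\times2}$, then $\CI(\mu;e_1,e_2)$ equals $1/2$ for $e_2<(1-e_1)/L$ and
equals $1$ for $e_2>(1-e_1)/L$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\beta_r=0$ and $\beta_{r+1}=1-e_1$. In the second,
$\beta_{N_T}=0$. In the third, $\beta_1=0$ and $\beta_2=(1-e_1)/L$.
\end{proof}

\begin{corollary}[Universal Codes]\label{cor:univ}
For each $k\in[\![N_T]\!]$ there is a sequence of codes, independent of $\mu$ and
$\sigma$, with rate tending to $k/2$, whose errors vanish for every law with
$r(\mu)\ge k$. The errors given $\fH$ vanish uniformly on every compact set of
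matrices of rank at least $k$. Encoding a message, or testing for one, takes
$n^{1+o(1)}$ arithmetic operations.
\end{corollary}
\begin{proof}
See the end of Subsection~\ref{sec:err1}.
\end{proof}

In particular, if the errors must be small for \emph{every} matrix in a compact
set, the capacity is half the least rank in that set. The gain beyond the rank in
Corollary~\ref{cor:laws} therefore relies on averaging over the fading.

\begin{theorem}\label{th:fixed}
Let $\fH$ be a fixed, known matrix of rank $r\ge1$. There are constants $C$ and
$n_0$, depending only on $\fH$, $\sigma$ and $P_{\max}$, with the following
property. If $n\ge n_0$, $e_1,e_2\in(0,1/2]$, and
\[
 \Lambda\triangleq\ln\frac1{4e_1e_2}\quad\text{satisfies}\quad
 2^{-n^{1/4}}\le\Lambda\le n,
\]
then
\begin{equation}\label{eq:fixed}
 \Big|\log M^*(n,e_1,e_2)-\frac{rn}{2}\log\frac n\Lambda\Big|\le Cn .
\end{equation}
\end{theorem}
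\begin{proof}
See Subsections~\ref{sec:conv2} and~\ref{sec:ach2}.
\end{proof}

The codewords used for Theorem~\ref{th:fixed} are precoded into the row space of
$\fH$, so the theorem also holds for the narrower class of codes defined in
\cite{SD26}.

\begin{corollary}[Error at Every Rate]\label{cor:rate}
Let $\fH$ be fixed and known, of rank $r\ge1$, and fix $R>0$. Let $e^*(n,R)$ be
the infimum of all $e$ with $M^*(n,e,e)\ge2^{(n\log n)R}$. Then
\[
 e^*(n,R)=\tfrac12\exp\big(-\Theta(n^{1-2R/r})\big).
\]
For $R>r/2$ this means $1-2e^*(n,R)=\Theta(n^{-(2R/r-1)})$.
\end{corollary}
\begin{proof}
With $e_1=e_2=e$ we have $e=\frac12\exp(-\Lambda/2)$. For
$\Lambda=\theta n^{1-2R/r}$ with $\theta>0$ fixed, \eqref{eq:fixed} places
$\log M^*$ within $Cn$ of $Rn\log n-\frac{rn}2\log\theta$. Thus $\log M^*$ exceeds
$Rn\log n$ if $\theta$ is small, and is below it if $\theta$ is large. Since $M^*$
is monotone in $e$, the claim follows.
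\end{proof}

For comparison, \cite[Lemma~1]{SD26} gives a minimum distance of order $1-2e$ as
$e\to1/2$, and this order is sharp for two codewords. With the volume bound it
yields only $1-2e^*=O(n^{-(R/r-1/2)})$.

\subsection{Converse Proof of Theorem~\ref{th:main} via Simultaneous Collisions}
\label{sec:conv1}

We show that a large code contains one codeword that nearly collides with some
other codeword in every $k$-dimensional projection. Assume
$e_2<\beta_{k+1}(e_1)$, and allow the decoding sets to depend measurably on $\fH$.
By dominated convergence there is $\eta\in(0,1)$ with
\[
 \delta\triangleq\E\big[\min\{1,2\eta\|\fH\|/\sigma\}\big]<\beta_{k+1}(e_1)-e_2 .
\]
Every codeword has norm at most $\rho=A\sqrt{N_Tn}$. Choose a set $\mathcal P$ of
rank-$k$ projections of $\R^{N_T}$ such that every rank-$k$ projection is within
$\eta/(2\rho)$ of a member of $\mathcal P$. By the volume bound in dimension
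$N_T^2$, we can take $|\mathcal P|=n^{O(1)}$.

Call a message $i$ \emph{isolated} for $\Pi\in\mathcal P$ if
$\|\Pi(\fc_i-\fc_j)\|>\eta$ for all $j\ne i$. The matrices $\Pi\fc_i$ lie in a
$kn$-dimensional ball of radius $\rho$, so at most $(1+2\rho/\eta)^{kn}$ messages
are isolated for $\Pi$. Suppose that
\begin{equation}\label{eq:toolarge}
 M>|\mathcal P|\,(1+2\rho/\eta)^{kn}.
\end{equation}
Then some message $i$ is isolated for no member of $\mathcal P$. Put
$a(\fH)=\Pr(\fH\fc_i+\fZ\in\mathbb D_i\mid\fH)$, so that $\E[a(\fH)]\ge1-e_1$.

Let $\V$ be any $k$-dimensional subspace, with projection $\Pi_\V$. Take the
nearest $\Pi\in\mathcal P$ and a message $j\neq i$ with
$\|\Pi(\fc_i-\fc_j)\|\le\eta$. Then $\|\Pi_\V(\fc_i-\fc_j)\|\le2\eta$. If
$\row\fH\subseteq\V$, then $\fH=\fH\Pi_\V$, and hence
$\|\fH(\fc_i-\fc_j)\|\le2\eta\|\fH\|$. The total variation bound, applied given
$\fH$, yields
\[
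 e_2\ge\Pr(\fH\fc_j+\fZ\in\mathbb D_i)
 \ge\E\big[a(\fH)\ind\{\row\fH\subseteq\V\}\big]-\delta .
\]
The function $a$ does not depend on $\V$. Taking the supremum over $\V$ gives
$e_2\ge\beta_{k+1}(e_1)-\delta$, a contradiction. So \eqref{eq:toolarge} fails,
which is the upper bound in \eqref{eq:main}.

\subsection{Achievable Coding Scheme without Channel Knowledge}\label{sec:ach1}

The lower bound is trivial for $k=0$. Fix $k\in[\![N_T]\!]$, put $w=N_T-k$, and
let $n$ be large. The symbols of the code are short matrices whose differences
stay away from all matrices of rank $w$.

\begin{lemma}[Matrix Alphabet]\label{lem:alph}
For integers $q\ge2$ and $m\ge N_T$, there is a set
$\mathcal A\subseteq\{0,\dots,q-1\}^{N_T\times m}$ of size $2^s$, with an integer
$s\ge km\log q-O(m+\log q)$, such that $\sigma_{w+1}(\fG-\fG')\ge1$ for all
distinct $\fG,\fG'\in\mathcal A$. It can be found in time $q^{O(m)}$. The implied
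constants depend only on $N_T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:alph}.
\end{proof}

We use the parameters
\begin{gather*}
 q=2^{\lceil\sqrt{\log n}\,\rceil},\qquad m=\lceil(\log n)^{1/4}\rceil,\qquad
 B=4N_Tmq,\qquad J=\Big\lfloor\frac{\log n}{2\log B}\Big\rfloor-2,\\
 \gamma=\frac1{\log n},\qquad p=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad
 \ell=\Big\lfloor\frac{n-2N_Tp-1}{m}\Big\rfloor .
\end{gather*}
Note that $B^{J+2}\le\sqrt n$. A codeword is the concatenation in time of four
parts.

\textbf{Payload.} A message consists of $J$ binary strings. Encode each with
Lemma~\ref{lem:bin} for length $s\ell$ and parameter $\gamma$. Cut the result into
$\ell$ pieces of $s$ bits, and read each piece as a member of $\mathcal A$. This
gives matrices $\fX_1,\dots,\fX_J$, each made of $\ell$ blocks of width $m$.
Different strings give matrices that differ in at least $\kappa\gamma^3\ell$
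blocks. Define
\[
 \fS_\nu=\fX_1+B\fX_2+\dots+B^{\nu-1}\fX_\nu,\qquad\nu\in[\![J]\!].
\]
The entries of $\fS_\nu$ are integers in $[0,B^\nu)$. The payload is
$AB^{-J}\fS_J$.

\textbf{Header.} The \emph{tag} of the message is the list of Gram matrices
$\fS_\nu\fS_\nu\T$, $\nu\in[\![J]\!]$. Their entries are integers in $[0,n^2]$, so
the tag can be written with a fixed number $O(\log^2n)$ of bits. Pad it with
zeros, encode it with Lemma~\ref{lem:bin} for length $p$ and parameter $1/2$, and
read the result as signs $\varepsilon_1,\dots,\varepsilon_p$. The header is
$A\fS_0$, where $\fS_0=(\varepsilon_1\fI_{N_T},\dots,\varepsilon_p\fI_{N_T})$. For
every message, $\fS_0\fS_0\T=p\fI_{N_T}$.

\textbf{Pilot.} This part consists of $p$ copies of $A\fI_{N_T}$.

\textbf{Silence.} The remaining columns, at least one, are zero.

Every entry of the codeword lies in $[-A,A]$. Next we define a test matrix for
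each message. Place $\fS_0/\sqrt{N_Tp}$ in the header columns of an otherwise zero
$N_T\times n$ matrix. Likewise, for each $\nu\in[\![J]\!]$, place
$\fS_\nu/(B^\nu\sqrt{N_Tn})$ in the payload columns of such a matrix. Stack these
$J+1$ matrices vertically and divide by $\sqrt{J+1}$. For message $i$ the result
is called $\fW_i$, and $\|\fW_i\|\le1$.

\begin{lemma}[Separation under Every Matrix]\label{lem:sep}
Let $n$ be sufficiently large. For any two messages $i\ne j$ there is a projection
$\Pi_{ij}$ of rank $N_T-k+1$ such that, for all matrices $\fH$,
\[
 \|\fH\|\cdot\big\|\fH(\fc_i-\fc_j)\fW_i\T\big\|
 \ge\frac{B}{\log^4n}\,\|\fH\Pi_{ij}\|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\textbf{Decoding.} Assume $\beta_k(e_1)<e_2$. There is a \emph{continuous}
function $a$ with values in $[0,1]$ such that
\begin{equation}\label{eq:gate}
 \E[a(\fH)]>1-e_1,\qquad
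 \sup_{\dim\V=k-1}\E\big[a(\fH)\ind\{\row\fH\subseteq\V\}\big]<e_2 .
\end{equation}
Indeed, take a function $a_0$ that witnesses $\beta_k(e_1)<e_2$. For small
$\theta>0$, the function $(1-\theta)a_0+\theta$ satisfies both strict
inequalities. They persist under a sufficiently close $L^1(\mu)$ approximation by
a continuous function with values in $[0,1]$.

The receiver averages the $p$ received pilot blocks and divides by $A$, obtaining
$\hat\fH$. From one silent output sample it forms a uniform variable $U$ on
$[0,1]$, using the Gaussian distribution function. This variable is independent of
$(\fH,\hat\fH)$. Message $i$ is accepted if and only if
\begin{equation}\label{eq:dec}
 U\le a(\hat\fH)\qquad\text{and}\qquad
 \big\|(\fY-\hat\fH\fc_i)\fW_i\T\big\|\le\log n .
\end{equation}

\subsection{Rate and Error Analysis}\label{sec:err1}

The code has $\log M\ge(1-\gamma)Js\ell$. Our parameters give
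\begin{gather*}
 \frac{s}{m\log q}\ge k-O\big((\log n)^{-1/4}\big),\qquad
 m\ell\ge n-O\Big(\frac n{\log n}\Big),\\
 J\log q\ge\tfrac12\log n-O\big(\sqrt{\log n}\,\log\log n\big).
\end{gather*}
Multiplying these bounds gives the size claimed in \eqref{eq:main}.

If $j$ is sent and $i$ is tested, where possibly $j=i$, then
\[
 (\fY-\hat\fH\fc_i)\fW_i\T=\fH(\fc_j-\fc_i)\fW_i\T+\Xi_i,\qquad
 \Xi_i\triangleq\fZ\fW_i\T+(\fH-\hat\fH)\fc_i\fW_i\T .
\]
The matrix $\hat\fH-\fH$ is a function of the noise alone, with independent
$\mathcal N(0,\sigma^2/(A^2p))$ entries. Since $\|\fW_i\|\le1$ and
$\|\fc_i\|^2\le A^2N_Tn$, we have $\E\|\Xi_i\|^2\le2N_R\sigma^2(1+N_Tn/p)$.
Markov's inequality gives
\begin{equation}\label{eq:xi}
 \Pr(\|\Xi_i\|>\log n\mid\fH)=O(1/\log n),
\end{equation}
uniformly in $i$ and $\fH$. Moreover, $\E|a(\hat\fH)-a(\fH)|\to0$, because $a$ is
bounded and continuous. This expectation does not depend on the messages.

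\textbf{Type I Error.} By \eqref{eq:dec} and \eqref{eq:xi}, this error is at most
$1-\E[a(\fH)]+o(1)$. By \eqref{eq:gate}, it is below $e_1$ for large $n$.

\textbf{Type II Error.} Put $\eta_n=2(\log n)^5/B$, which tends to zero. Suppose
that $j\ne i$ is sent, $i$ is accepted and $\|\Xi_i\|\le\log n$. Then
$\|\fH(\fc_j-\fc_i)\fW_i\T\|\le2\log n$, and Lemma~\ref{lem:sep} forces
\begin{equation}\label{eq:bad}
 \|\fH\Pi_{ij}\|^2\le\eta_n\|\fH\|.
\end{equation}
Uniformly in $i\ne j$, the type II error is therefore at most $\zeta_n+o(1)$,
where
\[
 \zeta_n\triangleq\sup_{\Pi}\E\big[a(\fH)\ind\{\|\fH\Pi\|^2\le\eta_n\|\fH\|\}\big]
\]
and $\Pi$ runs over the projections of rank $N_T-k+1$. Let $\Pi_n$ attain the
supremum within $1/n$. By compactness there is a subsequence along which $\zeta_n$
tends to its upper limit and $\Pi_n$ tends to a projection $\Pi$ of the same rank.
For each $\fH$ with $\fH\Pi\ne0$, the indicator eventually vanishes along this
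subsequence. The reverse Fatou lemma gives
\[
 \limsup_{n\to\infty}\zeta_n\le\E\big[a(\fH)\ind\{\row\fH\subseteq\ker\Pi\}\big]<e_2,
\]
by \eqref{eq:gate} and $\dim\ker\Pi=k-1$. This proves the lower bound in
\eqref{eq:main}.

\textbf{Universality.} If $r(\mu)\ge k$, then $a\equiv1$ satisfies
\eqref{eq:gate} for all $e_1,e_2>0$. With this choice the code involves neither
$\mu$ nor $\sigma$. Since $\fH-\fH\Pi_{ij}$ has rank at most $k-1$, we have
$\|\fH\Pi_{ij}\|\ge\sigma_k(\fH)$. On a compact set of matrices of rank at least
$k$, the event \eqref{eq:bad} is thus impossible for large $n$, and \eqref{eq:xi}
bounds both errors. Finally, $\mathcal A$ is found in time
$q^{O(m)}=n^{o(1)}$, and all other steps take $n(\log n)^{O(1)}$ operations. This
proves Corollary~\ref{cor:univ}.

\subsection{Converse Proof of Theorem~\ref{th:fixed} via Centroids}\label{sec:conv2}

Let $\fH=\fU_r\Sigma_r\fV_r\T$ be the reduced singular value decomposition. We
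view $\fU_r\T\fY/\sigma$ as a vector in $\R^{rn}$. Given message $i$, it equals
$\fx_i+\bar\fZ$, where $\bar\fZ$ is standard Gaussian and
$\|\fx_i\|\le\rho\triangleq\sigma_1(\fH)A\sqrt{N_Tn}/\sigma$. The rest of $\fY$ is
independent noise. Averaging over it turns $\mathbb D_i$ into a function
$f_i:\R^{rn}\to[0,1]$. Define
\[
 \alpha_i=\E[f_i(\fx_i+\bar\fZ)]\ge1-e_1\ge\tfrac12,\qquad
 \fg_i=\alpha_i^{-1}\E[\bar\fZ f_i(\fx_i+\bar\fZ)].
\]
The positive part of a standard normal variable has mean below $1/2$. Projecting
on the direction of $\fg_i$ therefore gives $\|\fg_i\|\le1$.

For $i\ne j$ and $\fv=\fx_j-\fx_i$,
\[
 e_2\ge\E[f_i(\fx_j+\bar\fZ)]
 \stackrel{(a)}{=}\E\big[f_i(\fx_i+\bar\fZ)e^{\langle\fv,\bar\fZ\rangle-\|\fv\|^2/2}\big]
 \stackrel{(b)}{\ge}\alpha_i\,e^{\langle\fv,\fg_i\rangle-\|\fv\|^2/2}.
\]
Here $(a)$ is a Gaussian change of measure, and $(b)$ is Jensen's inequality for
the law of $\bar\fZ$ weighted by $f_i(\fx_i+\bar\fZ)/\alpha_i$. Take logarithms
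and add the same inequality with $i$ and $j$ exchanged:
\begin{equation}\label{eq:centroid}
 2\ln\frac{1-e_1}{e_2}\le\|\fv\|^2+\langle\fv,\fg_j-\fg_i\rangle
 \le\Big\|\Big(\fx_j+\frac{\fg_j}2\Big)-\Big(\fx_i+\frac{\fg_i}2\Big)\Big\|^2 .
\end{equation}
Write $\lambda_1=\ln\frac1{2e_1}$ and $\lambda_2=\ln\frac1{2e_2}$, so that
$\Lambda=\lambda_1+\lambda_2$. The left side of \eqref{eq:centroid} equals
$2\lambda_2+2\ln(2-e^{-\lambda_1})$.

If $\lambda_1\le2$, concavity gives $\ln(2-e^{-\lambda_1})\ge0.3\lambda_1$, and
the left side is at least $0.6\Lambda$.

If $\lambda_1>2$, we also apply data processing for relative entropy to the test
for $i$. This test rejects with probability at least $1/2$ under $j$ and at most
$e_1$ under $i$. Hence $\|\fv\|^2/2\ge\frac12\ln(1/e_1)-\ln2$, which gives
$\|\fv\|^2\ge\lambda_1-\ln2\ge\lambda_1/2$. Note that
$\max\{2\lambda_2,\lambda_1/2\}\ge0.4\Lambda$.

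In both cases, one of the families $(\fx_i)$ and $(\fx_i+\fg_i/2)$ has mutual
distances at least $\sqrt{0.4\Lambda}$. The volume bound gives
\[
 M\le\Big(1+\frac{2(\rho+1)}{\sqrt{0.4\Lambda}}\Big)^{rn}.
\]
As $\Lambda\le n$, this is the upper bound on $\log M^*$ in \eqref{eq:fixed}.

\subsection{Achievability Proof of Theorem~\ref{th:fixed}}\label{sec:ach2}

Put $A_0=A\sigma_r(\fH)/(\sigma\sqrt r)$. For $\fx\in[-A_0,A_0]^{r\times n}$, every
column of $\sigma\fV_r\Sigma_r^{-1}\fx$ has norm at most $A$. This input is
therefore admissible, and it produces $\fU_r\T\fY/\sigma=\fx+\bar\fZ$. We leave the
last channel use silent. The receiver then has an independent uniform variable, so
randomized tests can be realized by decoding sets. There remain $N=r(n-1)$ scalar
channels with unit noise variance.

The next lemma uses layers of increasing width, which makes their total redundancy
$O(N)$.

\begin{lemma}[Codebook with Linear Redundancy]\label{lem:lin}
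There is an absolute constant $\kappa_1>0$ with the following property. For all
sufficiently large $N$ and all integers $1\le t\le N^{1/4}$, there are at least
$2^{N(t-2)}$ points $\fx_i\in[-1,1]^N$, and matrices $\fW_i$ with $\|\fW_i\|\le1$,
such that
\[
 \|\fW_i(\fx_j-\fx_i)\|\ge\kappa_1 2^{-t}\sqrt N\qquad(j\ne i).
\]
\end{lemma}

\begin{lemma}[Quadratic Test]\label{lem:test}
Let $e_1,e_2\in(0,1/2]$, $\Lambda=\ln\frac1{4e_1e_2}$ and $\|\fW\|\le1$. There is a
randomized test that rejects a standard Gaussian vector $\bar\fZ$ with probability
at most $e_1$, and accepts $\bar\fZ+\fv$ with probability at most $e_2$ whenever
$\|\fW\fv\|\ge8\sqrt\Lambda$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:lin} and~\ref{app:test}. Let $t$ be
the largest integer with $A_0\kappa_12^{-t}\sqrt N\ge8\sqrt\Lambda$. Then
$t=\frac12\log(n/\Lambda)+O(1)$, and the lower bound on $\Lambda$ gives
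$t\le N^{1/4}$ for large $n$. If $t<1$, a code with one message suffices.
Otherwise, send $A_0\fx_i$, and test for $i$ by applying Lemma~\ref{lem:test},
with matrix $\fW_i$, to the output minus $A_0\fx_i$. Both error requirements hold,
and
\[
 \log M\ge N(t-2)=\frac{rn}2\log\frac n\Lambda-O(n).
\]
This proves Theorem~\ref{th:fixed}.

\section{Conclusions and Perspectives}

With errors averaged over the fading, the DI capacity of a peak-limited
quasi-static MIMO Gaussian channel is half its essential rank, and it is attained
without channel knowledge. For a known matrix of positive rank, we have also found
the order of $\ln(1/(2e^*))$ at every positive rate, on both sides of the capacity.

\subsection{Open Problems}

We have not determined the capacity at the thresholds $e_2=\beta_k(e_1)$, nor the
coefficient of $n$ in \eqref{eq:fixed}. The diversity--multiplexing question
raised in \cite{SD26} also remains open. Corollary~\ref{cor:laws} shows that, for
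Rayleigh fading and averaged errors, reliable identification extends to $2R<N_T$,
whereas the transmission tradeoff \cite{ZT03} ends at $\min\{N_T,N_R\}$.

\appendices

\section{Proof of Lemma~\ref{lem:bin}; High-Rate Binary Codes}\label{app:bin}

We concatenate two codes \cite{Forney}. Put $b=\lceil\log K\rceil$,
$h=\lfloor\gamma b/4\rfloor$ and $b'=b+h$.

The inner code is binary and linear, with length $b'$, dimension $b$ and distance
at least $\gamma^2b/1152$. If $h=0$, then $\gamma b<4$ and the identity code will
do. Otherwise $h\ge\gamma b/8$. Put $\delta=(h/(3b'))^2$. The binary entropy of
$\delta$ is at most $2\sqrt\delta$, so
$\sum_{u\le\delta b'}\binom{b'}{u}\le2^{2h/3}<2^h$. Varshamov's greedy choice of
parity-check columns \cite[Ch.~1]{MS77} then gives a code with $h$ parity checks
and distance greater than $\delta b'=h^2/(9b')\ge\gamma^2b/1152$. With a table
indexed by the syndromes, this takes time $2^hb^{O(1)}$.

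The outer code is a Reed--Solomon code over $\mathbb F_{2^b}$, of length
$K'=\lfloor K/b'\rfloor$ and dimension $K'-\lfloor\gamma K'/4\rfloor$. Its distance
exceeds $\gamma K'/4$. Pad the concatenation with zeros to length $K$. For large
$K$ we have $bK'\ge K/2$, so the distance is at least $\gamma^3K/9216$. The number
of message bits is at least
\[
 \Big(1-\frac\gamma4\Big)\Big(\frac K{1+\gamma/4}-b\Big)
 \ge\Big(1-\frac\gamma2\Big)K-b\ge(1-\gamma)K,
\]
because $\gamma K\ge\sqrt K\ge2b$. Finding the field by exhaustive search, and
encoding by fast multipoint evaluation \cite[Ch.~10]{GG13}, both take time
$K(\log K)^{O(1)}$. \qed

\section{Proof of Lemma~\ref{lem:alph}; Matrix Alphabet}\label{app:alph}

Call an $N_T\times m$ integer matrix $\fD$ with entries in $(-q,q)$ \emph{bad} if
$\sigma_{w+1}(\fD)<1$. A bad matrix differs entrywise by less than $1$ from a real
matrix $\fD'$ of rank at most $w$.

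Among the rows of $\fD'$, choose a basis of its row space that spans a
parallelepiped of maximal volume. By Cramer's rule, every row is a combination of
these with coefficients in $[-1,1]$. Enlarge the chosen index set to a set $I$ of
exactly $w$ rows, giving the added rows coefficient zero. Round all coefficients
to the nearest multiple of $1/q$.

Each row of $\fD$ outside $I$ is then entrywise within $1+2w$ of the rounded
combination of the rows of $\fD$ in $I$. Indeed, replacing $\fD'$ by $\fD$ costs at
most $1+w$, and the rounding costs at most $w$. Given $I$, the rows in $I$ and the
rounded coefficients, each of the other $km$ entries thus has at most
$4w+3\le4N_T$ possible values. The number of bad matrices is at most
\[
 F\triangleq2^{N_T}(2q)^{wm}(2q+1)^{wk}(4N_T)^{km}.
\]
Select matrices from $\{0,\dots,q-1\}^{N_T\times m}$ greedily, each time discarding
all those whose difference from the selected one is bad. At least
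$q^{N_Tm}/F=q^{km}2^{-O(m+\log q)}$ matrices are selected. Keep a largest subset
whose size is a power of two. Badness can be decided exactly from the inertia of
the integer matrix $\fD\fD\T-\fI$, so the search takes time $q^{O(m)}$. \qed

\section{Proof of Lemma~\ref{lem:sep}; Separation under Every Matrix}\label{app:sep}

Suppose that $\fS\fS\T=\fS'(\fS')\T$, and put $\fD=\fS-\fS'$. For every $\fH$ we
have $\|\fH\fS\|=\|\fH\fS'\|$, and therefore
\begin{equation}\label{eq:gram}
 \|\fH\fD\|^2=2\tr(\fH\fD\fS\T\fH\T)\le2\|\fH\|\,\|\fH\fD\fS\T\| .
\end{equation}
Below, unprimed matrices belong to message $i$ and primed ones to message $j$. Let
$\Delta=\sqrt{J+1}\,\|\fH\|\,\|\fH(\fc_i-\fc_j)\fW_i\T\|$.

\textbf{Different tags.} The matrix $\fD=\fS_0-\fS_0'$ has at least $\kappa p/8$
blocks equal to $\pm2\fI$, so $\|\fH\fD\|^2\ge\kappa p\|\fH\|^2/2$. Using the
header part of $\fW_i$ and \eqref{eq:gram},
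\begin{equation}\label{eq:case1}
 \Delta\ge\frac{A\|\fH\fD\|^2}{2\sqrt{N_Tp}}
 \ge\frac{A\kappa\sqrt p}{4\sqrt{N_T}}\,\|\fH\Pi_{ij}\|^2
\end{equation}
for any projection $\Pi_{ij}$.

\textbf{Equal tags.} Let $\nu$ be the largest index with $\fX_\nu\ne\fX'_\nu$, and
put $\fD=\fS_\nu-\fS'_\nu$. The payloads differ by $AB^{-J}\fD$. Let
$\fD_1,\dots,\fD_\ell$ be the blocks of $\fD$. In any block, the layers below $\nu$
contribute entries of modulus at most $2qB^{\nu-2}$. Their contribution thus has
spectral norm at most $2qB^{\nu-2}\sqrt{N_Tm}\le B^{\nu-1}/2$. By
Lemma~\ref{lem:alph} and Weyl's inequality, at least $\kappa\gamma^3\ell$ blocks
satisfy $\sigma_{w+1}(\fD_b)\ge B^{\nu-1}/2$.

Let $\Pi$ project onto the first $w$ left singular vectors of $\fD$, and let
$\Pi_{ij}$ project onto the first $w+1$. Then
\[
 k\,\sigma_{w+1}^2(\fD)\stackrel{(a)}{\ge}\|\fD-\Pi\fD\|^2
 =\sum_{b=1}^{\ell}\|\fD_b-\Pi\fD_b\|^2
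 \stackrel{(b)}{\ge}\sum_{b=1}^{\ell}\sigma_{w+1}^2(\fD_b)
 \ge\frac{\kappa\gamma^3\ell B^{2\nu-2}}4 .
\]
Step $(a)$ holds because $k$ singular values remain after the first $w$. Step
$(b)$ is Eckart--Young, since $\rank(\Pi\fD_b)\le w$.

As $\fD\fD\T\succeq\sigma_{w+1}^2(\fD)\Pi_{ij}$, we have
$\|\fH\fD\|^2\ge\sigma_{w+1}^2(\fD)\|\fH\Pi_{ij}\|^2$. The tags agree, so
\eqref{eq:gram} applies to $\fS_\nu$ and $\fS'_\nu$. Using part $\nu$ of $\fW_i$,
\begin{equation}\label{eq:case2}
 \Delta\ge\frac{AB^{-J}\|\fH\fD\|^2}{2B^\nu\sqrt{N_Tn}}
 \ge\frac{A\kappa\gamma^3\ell B^{\nu-2-J}}{8k\sqrt{N_Tn}}\|\fH\Pi_{ij}\|^2
 \ge\frac{A\kappa\gamma^3B}{16km\sqrt{N_T}}\|\fH\Pi_{ij}\|^2 .
\end{equation}
The last step uses $\nu\ge1$, $\ell\ge n/(2m)$ and $\sqrt n\ge B^{J+2}$.

Finally, $\gamma^{-3}m\sqrt{J+1}=O((\log n)^{7/2})$, and $\sqrt p\ge B$ for large
$n$. Hence \eqref{eq:case1} and \eqref{eq:case2} both imply the claim. \qed

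\section{Proof of Lemma~\ref{lem:lin}; Codebook with Linear Redundancy}\label{app:lin}

The symbols $J$, $p$, $\ell$ and $\fS_\nu$ are redefined in this appendix. Write
$t=s_1+\dots+s_J$, with $s_\nu=\nu$ for $\nu<J$ and $1\le s_J\le J$. Then
$J=O(N^{1/8})$. Put $L_0=L_1=1$ and $L_{\nu+1}=(2^{s_\nu}+1)L_\nu$ for
$\nu\in[\![J]\!]$, so that
\[
 L_{J+1}=2^t\prod_{\nu=1}^J(1+2^{-s_\nu})\le5\cdot2^t .
\]
Let $p=\lfloor N/(2t)\rfloor$ and $\ell=N-p\ge N/2$.

\textbf{Construction.} For layer $\nu$, use Lemma~\ref{lem:bin} with length
$s_\nu\ell$ and parameter $\gamma_\nu=1/(2\nu^3)$. This is allowed because
$1/\gamma_\nu=O(N^{3/8})$. Read the codeword as a vector
$\fX_\nu\in\{0,\dots,2^{s_\nu}-1\}^\ell$. Distinct choices of $\fX_\nu$ differ in at
least $\kappa\ell/(8\nu^9)$ coordinates. The total number of message bits is at
least
\[
 \ell\sum_\nu(1-\gamma_\nu)s_\nu\ge\ell(t-1)\ge N(t-2).
\]
Put $\fS_0=0$ and $\fS_\nu=L_1\fX_1+\dots+L_\nu\fX_\nu$. By induction, the entries
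of $\fS_\nu$ lie in $[0,L_{\nu+1}-L_\nu]$.

The tag $(\|\fS_\nu\|^2)_{\nu=1}^J$ has $O(N^{3/8})$ bits, fewer than $p/2$. Encode
it with Lemma~\ref{lem:bin}, for length $p$ and parameter $1/2$, as
$\varepsilon\in\{\pm1\}^p$. The codeword is
$\fx=(\varepsilon,\fS_J/L_{J+1})\in[-1,1]^N$. Its test matrix $\fW$ has the rows
\[
 \Big(\frac{\varepsilon}{2\sqrt p},\,0\Big)\qquad\text{and}\qquad
 \Big(0,\,\frac{\fS_\nu}{2\nu L_{\nu+1}\sqrt N}\Big),\quad\nu\in[\![J]\!].
\]
Thus $\|\fW\|^2\le(1+\pi^2/6)/4<1$.

\textbf{Separation.} Let $\fx'$ belong to another message. If the tags differ, the
first row of $\fW$ has inner product at least $\kappa\sqrt p/8$ with $\fx-\fx'$.
This suffices, since $p\ge N/(4t)\ge4^{-t}N$.

If the tags agree, let $\nu$ be the largest index with $\fX_\nu\ne\fX_\nu'$. The
entries of $\fS_{\nu-1}-\fS'_{\nu-1}$ have modulus at most $L_\nu-L_{\nu-1}$. So
wherever $\fX_\nu$ and $\fX'_\nu$ differ, $\fS_\nu$ and $\fS'_\nu$ differ by at
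least $L_{\nu-1}$. Their norms are equal, and hence
\[
 \langle\fS_\nu,\fS_J-\fS'_J\rangle=\langle\fS_\nu,\fS_\nu-\fS'_\nu\rangle
 =\tfrac12\|\fS_\nu-\fS'_\nu\|^2\ge\frac{\kappa\ell L_{\nu-1}^2}{16\nu^9}.
\]
The row of $\fW$ for layer $\nu$ therefore gives
\[
 \|\fW(\fx-\fx')\|\ge\frac{\kappa\,2^{-t}\sqrt N}{320}\cdot
 \frac{L_{\nu-1}^2}{\nu^{10}L_{\nu+1}} .
\]
We have $L_{\nu+1}\le4^{\nu+1}L_{\nu-1}$ and $L_{\nu-1}\ge2^{(\nu-1)(\nu-2)/2}$. The
last factor is thus at least $2^{(\nu-1)(\nu-2)/2}/(4^{\nu+1}\nu^{10})$, which has
a positive infimum over $\nu\ge1$. \qed

\section{Proof of Lemma~\ref{lem:test}; Quadratic Test}\label{app:test}

The matrix $\fG=\fW\T\fW$ is positive semidefinite with trace at most $1$. Also,
$\min\{e_1,e_2\}\ge2e_1e_2=e^{-\Lambda}/2$.

\textbf{Case $\Lambda\ge1/2$.} Accept $\fy$ if $\|\fW\fy\|\le4\sqrt\Lambda$. Either
error requires $\|\fW\bar\fZ\|\ge4\sqrt\Lambda$. Now
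\[
 \E\big[e^{\|\fW\bar\fZ\|^2/4}\big]=\det(\fI-\fG/2)^{-1/2}
 \le(1-\tfrac12\tr\fG)^{-1/2}\le\sqrt2 .
\]
Both errors are therefore at most $\sqrt2\,e^{-4\Lambda}\le e^{-\Lambda}/2$.

\textbf{Case $\Lambda<1/2$.} Let
$f(\fy)=\frac12\det(\fI+\fG)^{1/2}\exp(-\fy\T\fG\fy/2)$. Its values lie in $[0,1]$,
because $\det(\fI+\fG)\le e$. A Gaussian integral gives
\[
 \E[f(\bar\fZ+\fv)]=\tfrac12\exp\big(-\tfrac12\fv\T\fG(\fI+\fG)^{-1}\fv\big)
 \le\tfrac12e^{-\|\fW\fv\|^2/4}.
\]
Reject $\fy$ with probability $2e_1(1-f(\fy))$. The type I error is exactly $e_1$.
The type II error is at most $1-e_1-e_1(1-e^{-16\Lambda})$. Here $e_1>0.3$, and
concavity gives $1-e^{-16\Lambda}\ge1.9\Lambda$ on $[0,1/2]$. Using
$\ln(1/x)\ge1-x$,
\[
 e_1(1-e^{-16\Lambda})\ge\frac\Lambda2\ge\frac{(1-2e_1)+(1-2e_2)}2=1-e_1-e_2 .
\]
So the type II error is at most $e_2$. \qed

\end{document}
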